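# A Short Convergence Proof for the Polak–Mayne Algorithm Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Mayne gave two algorithm models for problems on $\mathbb R^n$ defined by locally Lipschitz functions with convergent direction finding maps. They showed that accumulation points of the unconstrained model are stationary. Accumulation points of the constrained model are feasible and stationary, under a hypothesis which excludes jamming at infeasible points. Both theorems are derived here, with no added hypothesis, from one short argument about the trial values which the algorithm rejects. The argument needs no mean value theorem, no step size estimate, and no separate line search analysis for the two phases.

## 1. Introduction

A descent method for a locally Lipschitz function can jam if its direction is computed from the generalized gradient at the current point alone, because a nearby corner goes unnoticed. The usual remedy is to enlarge the generalized gradient by an amount depending on a parameter $\varepsilon$. The method then has two quantities to adjust, $\varepsilon$ and the step size, and a convergence proof must control both.

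Many enlargements are in use. For general Lipschitz functions one collects generalized gradients over a ball, see e.g. [G2, P3] and, for a recent treatment, [G1]. For max functions one collects gradients at nearly maximizing parameters, see e.g. [G3]. Polak and Mayne [P1] isolated the properties common to these constructions and proved two convergence theorems from them. More recently, Li and Cui [L2] proposed different axioms, for a different, unconstrained algorithm.

The proof in [P1] works with lower bounds. Near a nonstationary point it first bounds $\varepsilon$ from below. It then bounds the step size from below, using Lebourg's mean value theorem [L1] and a semicontinuity property which is uniform in two moving points. This estimate is made for the unconstrained model, adapted to phase I, and invoked again in two subcases of phase II. The constrained case also imports an inequality from [P3].

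We give a proof in which these estimates do not appear. Descent forces the product of $\varepsilon$ and the step size to tend to zero. Along a convergent subsequence, the step size cannot vanish while $\varepsilon$ stays fixed, since the rejected steps would contradict the definition of Clarke's directional derivative. So $\varepsilon$ vanishes, and its rejected values show that the limit is stationary. The two phases are handled together, because a rejected step yields the same inequality, for a single problem function, in either phase.

The individual devices are known. Passing to the limit in the last rejected step is the textbook treatment of the Armijo rule [B1, Proposition 1.2.1]. Failed trials are used to bound Clarke's derivative in direct search [A1], and in [L2, Proposition 2] at a fixed base point. The reference levels in (3.9) below are those of the improvement function in methods of centers, see e.g. [K1]. Our Lemmas 3.1 and 3.3 rework formula (3.19) and Lemma 3.2 b) of [P1], and are proved in full. The contribution is the combination, in particular Proposition 2.1 and Lemma 3.2, which replace all the step size estimates. We know of no simpler proof. Our detailed comparison is with [P1]; the texts of the journal version [P2] and the survey [P4] were not available to us.

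## 2. Unconstrained Optimization

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. The first problem is

$$\min\{f(x)\mid x\in\mathbb R^n\}. \tag{2.1}$$

We need one result from nonsmooth analysis [C1, Proposition 2.1.2]: the generalized gradient $\partial f(x)$ is nonempty, compact and convex, and

$$d_0f(x,h)\triangleq\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}{t}=\max_{\xi\in\partial f(x)}\langle\xi,h\rangle . \tag{2.2}$$

We write $B(x,r)$ for a closed ball, and $\operatorname{Nr}C$ for the point of least norm in a nonempty compact convex set $C$. The optimality condition for this point is

$$\langle\xi,\operatorname{Nr}C\rangle\ge\|\operatorname{Nr}C\|^2\quad\text{for all }\xi\in C. \tag{2.3}$$

**Definition 2.1** [P1]: Nonempty compact convex sets $G_\varepsilon f(x)\subset\mathbb R^n$, given for $\varepsilon\ge0$ and $x\in\mathbb R^n$, form a family of *convergent direction finding (c.d.f.) maps* for $f$ if the following hold.

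(i) $G_0f(x)=\partial f(x)$.

(ii) $G_\varepsilon f(x)\subset G_{\varepsilon'}f(x)$ when $\varepsilon<\varepsilon'$.

(iii) Each $G_\varepsilon f(\cdot)$ is bounded on bounded sets. For every $\hat x$ and $r>0$, we have $G_\varepsilon f(x)\subset\partial f(\hat x)+B(0,r)$ for all $(\varepsilon,x)$ close enough to $(0,\hat x)$.

(iv) For every $\hat x$, $\varepsilon>0$ and $r>0$, we have $\partial f(x')\subset G_\varepsilon f(x'')+B(0,r)$ for all $x',x''$ close enough to $\hat x$. ∎

Given such a family, put $d_\varepsilon f(x,h)\triangleq\max\{\langle\xi,h\rangle\mid\xi\in G_\varepsilon f(x)\}$.

**Proposition 2.1:** Let $\varepsilon>0$, $x_i\to\hat x$, $h_i\to h$ and $0<t_i\to0$. Then

$$\limsup_{i\to\infty}\frac{f(x_i+t_ih_i)-f(x_i)}{t_i}\ \le\ d_0f(\hat x,h)\ \le\ \liminf_{i\to\infty}d_\varepsilon f(x_i,h_i). \tag{2.4}$$

**Proof:** For large $i$, replacing $h_i$ by $h$ changes the quotient by at most $L\|h_i-h\|$, where $L$ is a Lipschitz constant near $\hat x$. So the first inequality follows from the definition of $d_0f$. For the second, choose $\xi\in\partial f(\hat x)$ with $\langle\xi,h\rangle=d_0f(\hat x,h)$. By (iv) with $x'=\hat x$, there are $\xi_i\in G_\varepsilon f(x_i)$ with $\xi_i\to\xi$. Hence $d_\varepsilon f(x_i,h_i)\ge\langle\xi_i,h_i\rangle\to d_0f(\hat x,h)$. ∎

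Fix $\alpha,\beta,\nu\in(0,1)$ and $\delta,\varepsilon_0>0$ for the rest of the paper, and let $E\triangleq\{0\}\cup\{\nu^k\varepsilon_0\mid k=0,1,\dots\}$. For problem (2.1), define

$$h_\varepsilon(x)\triangleq-\operatorname{Nr}G_\varepsilon f(x),\qquad \varepsilon(x)\triangleq\max\{\varepsilon\in E\mid\|h_\varepsilon(x)\|^2\ge\delta\varepsilon\}. \tag{2.5}$$

**Algorithm Model 2.1** [P1].

*Data:* A family of c.d.f. maps for $f$; a point $x_0$. Initially $i=0$.

*Step 1:* Stop if $\varepsilon(x_i)=0$. Otherwise put $h_i=h_{\varepsilon(x_i)}(x_i)$.

*Step 2:* Let $\lambda_i$ be the first $t$ in the list $1,\beta,\beta^2,\dots$ for which $f(x_i+th_i)-f(x_i)\le-t\alpha\delta\varepsilon(x_i)$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one and return to Step 1. ∎

**Theorem 2.1:** Let $f$ be locally Lipschitz, with a family of c.d.f. maps. Then Step 2 of Algorithm Model 2.1 always terminates. a) If the algorithm stops at $x_k$, then $0\in\partial f(x_k)$. b) If it does not stop, then $0\in\partial f(\hat x)$ at every accumulation point $\hat x$ of $\{x_i\}$.

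This is the case $m=0$ of Theorem 3.1, whose proof makes no use of Theorem 2.1.

**Remark 2.1:** Proposition 2.1 of [P1] asserts that $\varepsilon(x)\ge\nu\varepsilon(\hat x)$ near a nonstationary point $\hat x$. This can fail, because (iii) gives semicontinuity only at $\varepsilon=0$. Take $n=1$, $f(x)=x$, $\varepsilon_0=\delta=1$ and $\nu=1/2$. Let $G_\varepsilon f(x)=[0,1]$ if $\varepsilon>1/4$ and $x\ne0$, and $G_\varepsilon f(x)=\{1\}$ otherwise. Then (i)–(iv) hold and $\varepsilon(0)=1$, but $\varepsilon(x)=1/4$ for all $x\neq0$. The argument in [P1] can be repaired with a smaller positive bound. Ours does not use this assertion. ∎

## 3. Constrained Optimization

Now let $f^0,\dots,f^m:\mathbb R^n\to\mathbb R$ be locally Lipschitz, each with a family of c.d.f. maps, and let $\underline m\triangleq\{1,\dots,m\}$. The second problem is

$$\min\{f^0(x)\mid f^j(x)\le0,\ j\in\underline m\}. \tag{3.1}$$

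Put $\psi(x)\triangleq\max_{j\in\underline m}f^j(x)$ and $\psi(x)_+\triangleq\max\{0,\psi(x)\}$, so that $x$ is feasible when $\psi(x)\le0$. With $\gamma>0$ fixed, the direction finding procedure of [P1] is given by

$$I_\varepsilon(x)\triangleq\{j\in\underline m\mid f^j(x)\ge\psi(x)_+-\varepsilon\},\qquad \Gamma(x)\triangleq e^{-\gamma\psi(x)_+}, \tag{3.2}$$

$$P_\varepsilon(x)\triangleq\operatorname{co}\bigcup_{j\in\{0\}\cup I_\varepsilon(x)}G_\varepsilon f^j(x),\qquad Q_\varepsilon(x)\triangleq\operatorname{co}\bigcup_{j\in I_\varepsilon(x)}G_\varepsilon f^j(x), \tag{3.3}$$

$$h_{f\varepsilon}(x)\triangleq-\operatorname{Nr}P_\varepsilon(x),\qquad h_{\psi\varepsilon}(x)\triangleq-\operatorname{Nr}Q_\varepsilon(x), \tag{3.4}$$

$$h_\varepsilon(x)\triangleq\Gamma(x)h_{f\varepsilon}(x)+(1-\Gamma(x))h_{\psi\varepsilon}(x), \tag{3.5}$$

$$\theta_\varepsilon(x)\triangleq\max\{\|\Gamma(x)h_{f\varepsilon}(x)\|^2,\ \|(1-\Gamma(x))h_{\psi\varepsilon}(x)\|^2\}, \tag{3.6}$$

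$$\varepsilon(x)\triangleq\max\{\varepsilon\in E\mid\theta_\varepsilon(x)\ge\delta\varepsilon\}. \tag{3.7}$$

If $I_\varepsilon(x)$ is empty, then $x$ is feasible, so $h_{\psi\varepsilon}(x)$ has weight zero, and we set it equal to $0$.

Writing $h=h_{\varepsilon(x)}(x)$, we call a step $t>0$ *accepted at* $x$ if

$$\psi(x)>0\quad\text{and}\quad\psi(x+th)-\psi(x)\le-t\alpha\delta\varepsilon(x), \tag{3.8a}$$

or if

$$\psi(x)\le0,\quad f^0(x+th)-f^0(x)\le-t\alpha\delta\varepsilon(x)\quad\text{and}\quad\psi(x+th)\le0. \tag{3.8b}$$

Otherwise it is *rejected at* $x$.

**Algorithm Model 3.1** [P1].

*Data:* Families of c.d.f. maps for $f^0,\dots,f^m$; a point $x_0$. Initially $i=0$.

*Step 1:* Stop if $\varepsilon(x_i)=0$. Otherwise put $h_i=h_{\varepsilon(x_i)}(x_i)$.

*Step 2:* Let $\lambda_i$ be the first of $1,\beta,\beta^2,\dots$ which is accepted at $x_i$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one and return to Step 1. ∎

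**Assumption 3.1:** $0\notin Q_0(x)$ whenever $\psi(x)>0$. ∎

In [P1] this is assumed whenever $\psi(x)\ge0$. We allow $m=0$, with $\psi\equiv-\infty$. In that case every point is feasible, Assumption 3.1 is vacuous, $P_\varepsilon=G_\varepsilon f^0$, and Algorithm Model 3.1 is Algorithm Model 2.1.

The proof rests on three lemmas. The sequences in them are arbitrary and need not come from the algorithm.

**Lemma 3.1:** If $j\in I_\varepsilon(x)$, or if $j=0$ and $x$ is feasible, then $d_\varepsilon f^j(x,h_\varepsilon(x))\le-\theta_\varepsilon(x)$.

**Proof:** Let $\xi\in G_\varepsilon f^j(x)$. Then $\xi\in P_\varepsilon(x)$, and either $\xi\in Q_\varepsilon(x)$ or $\Gamma(x)=1$. By (2.3) and $0\le\Gamma(x)\le1$,

$$\langle\xi,h_\varepsilon(x)\rangle\le-\Gamma(x)\|h_{f\varepsilon}(x)\|^2-(1-\Gamma(x))\|h_{\psi\varepsilon}(x)\|^2\le-\theta_\varepsilon(x).\qquad∎$$

**Lemma 3.2:** Suppose that $x_i\to\hat x$, that $\varepsilon(x_i)=\varepsilon>0$ for all $i$, and that $0<t_i\to0$. Then $t_i$ is accepted at $x_i$ for some $i$.

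**Proof:** Suppose not. Put $h_i=h_\varepsilon(x_i)$, $c^0=f^0$, and $c^j=\psi(\cdot)_+$ for $j\in\underline m$. Whichever test in (3.8) fails at $x_i$, there is an index $j$ such that

$$f^j(x_i+t_ih_i)>c^j(x_i)-t_i\alpha\delta\varepsilon, \tag{3.9}$$

where $j=0$ only if $x_i$ is feasible. The $h_i$ are bounded by (iii). Passing to a subsequence, we may assume that they converge and that $j$ does not depend on $i$.

If $j\ne0$, the limit of (3.9) is $f^j(\hat x)\ge\psi(\hat x)_+$, so $j\in I_\varepsilon(x_i)$ for large $i$. Thus, whatever $j$ is, Lemma 3.1 and (3.7) give $d_\varepsilon f^j(x_i,h_i)\le-\delta\varepsilon$ for large $i$. On the other hand, $c^j\ge f^j$, so (3.9) gives

$$\frac{f^j(x_i+t_ih_i)-f^j(x_i)}{t_i}>-\alpha\delta\varepsilon .$$

Proposition 2.1 now yields $-\alpha\delta\varepsilon\le-\delta\varepsilon$, which is false because $\alpha<1$. ∎

**Lemma 3.3:** Suppose that Assumption 3.1 holds, that $x_i\to\hat x$, and that $\varepsilon(x_i)\to0$. Then $\psi(\hat x)\le0$ and $0\in P_0(\hat x)$.

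**Proof:** Let $\sigma_i=\max\{\varepsilon(x_i)/\nu,\ \nu^i\varepsilon_0\}$, so that $\sigma_i\to0$. For large $i$, $\sigma_i$ lies in $E$ and exceeds $\varepsilon(x_i)$. It therefore fails the test in (3.7), and $\theta_{\sigma_i}(x_i)<\delta\sigma_i\to0$.

By continuity, $I_{\sigma_i}(x_i)\subset I_0(\hat x)$ for large $i$. Hence (i) and (iii) give, for each $r>0$ and all large $i$,

$$P_{\sigma_i}(x_i)\subset P_0(\hat x)+B(0,r),\qquad Q_{\sigma_i}(x_i)\subset Q_0(\hat x)+B(0,r), \tag{3.10}$$

the sets on the right being convex.

If $\psi(\hat x)>0$, then $1-\Gamma(x_i)$ has a positive limit, so $h_{\psi\sigma_i}(x_i)\to0$ by (3.6). Since $Q_0(\hat x)$ is closed, (3.10) gives $0\in Q_0(\hat x)$, contrary to Assumption 3.1. So $\psi(\hat x)\le0$. Then $\Gamma(x_i)\to1$, so $h_{f\sigma_i}(x_i)\to0$, and (3.10) gives $0\in P_0(\hat x)$. ∎

**Theorem 3.1:** Let $f^0,\dots,f^m$ be locally Lipschitz, each with a family of c.d.f. maps, and let Assumption 3.1 hold. Then Step 2 of Algorithm Model 3.1 always terminates. Moreover,

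$$\psi(\hat x)\le0\qquad\text{and}\qquad0\in\operatorname{co}\bigcup_{j\in\{0\}\cup I_0(\hat x)}\partial f^j(\hat x) \tag{3.11}$$

hold a) at the last iterate $\hat x=x_k$, if the algorithm stops, and b) at every accumulation point $\hat x$ of $\{x_i\}$, if it does not.

**Proof:** Step 2 terminates by Lemma 3.2, applied to a constant sequence of points and the steps $1,\beta,\beta^2,\dots$. By (i), (3.11) is the conclusion of Lemma 3.3.

a) Apply Lemma 3.3 to the constant sequence $x_k,x_k,\dots$.

b) Let $x_i\to\hat x$ along an infinite index set $K$. If some iterate is feasible, so are all later ones, and we put $\Phi=f^0$. Otherwise we put $\Phi=\psi$. By (3.8), for all large $i$,

$$\Phi(x_{i+1})\le\Phi(x_i)-\alpha\delta\lambda_i\varepsilon(x_i).$$

Thus $\Phi(x_i)$ is eventually decreasing, and it tends to $\Phi(\hat x)$ along $K$. So it converges, and $\lambda_i\varepsilon(x_i)\to0$.

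Suppose that $\varepsilon(x_i)$ does not tend to $0$ along $K$. Only finitely many elements of $E$ exceed any given positive number, so $\varepsilon(x_i)$ is a positive constant on some infinite $K'\subset K$. Along $K'$ we then have $\lambda_i\to0$. Once $\lambda_i<1$, the preceding trial step $\lambda_i/\beta$ was rejected at $x_i$, and these rejected steps contradict Lemma 3.2. Hence $\varepsilon(x_i)\to0$ along $K$, and Lemma 3.3 gives (3.11). ∎

## 4. Conclusion

Theorems 2.1 and 3.1 of [P1] have been obtained together from the properties (2.2) and (2.3). The proof uses somewhat less than [P1] assumes. The nesting property (ii) is never invoked, property (iv) is needed only with $x'=\hat x$, and Assumption 3.1 is needed only at infeasible points. Like the two theorems, the proof is finite dimensional; the Banach space variants mentioned in the remarks of [P1] are not treated.
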